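# Mean-field two-layer networks near the kernel limit: a 1/t barrier at every finite scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiply the output of a mean-field two-layer network by a scale $\alpha$, and train it by gradient flow on the population risk. Mei, Misiakiewicz and Montanari proved that the residual stays within $O(t^2/\alpha)$ of a linear kernel dynamics. We ask how far this approximation can be improved, and which kernel convergence rates survive at finite $\alpha$.

We prove that rates faster than $1/t$ are generically lost for $\tanh$ networks with Gaussian inputs and uniformly initialized weights. Consider finite combinations of kernel eigenfunctions, which the kernel dynamics learns exponentially fast. For all such targets outside two proper subspaces, and for every finite $\alpha$, the risk of the network is not $O(t^{-1-\delta})$ for any $\delta>0$.

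Conversely, for targets in the reproducing kernel Hilbert space, we improve $t^2/\alpha$ to $1/(\alpha\sqrt t)$, up to logarithms, until time $\exp(\alpha^c)$. An example with analytic initialization shows that both exponents are optimal. In that example the kernel risk decays exponentially, while the risk of the network is $t^{-1+o(1)}$ for almost every large $\alpha$.

**Contents.** 1 Introduction · 2 Related work · 3 Long-time behavior at finite scale · References · A Notations · B–E Proofs · F Technical lemmas

## 1 Introduction

Wide neural networks are often analyzed through their linearization at initialization. The linear model is solved by diagonalizing a kernel, and its convergence rate is then taken as a prediction for the network. This paper examines that prediction for the population risk of two-layer networks.

We use the framework of Mei, Misiakiewicz and Montanari [MMM19]. A neuron has parameters $\theta=(a,w)\in\mathbb R\times\mathbb R^d$, and an infinitely wide network is a probability distribution $\rho$ over neurons. For an input distribution $\mathbb P$, a target $f\in L^2=L^2(\mathbb P)$ and a scale $\alpha>0$, set
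$$
\hat f_\alpha(x;\rho)=\alpha\int a\,\sigma(x;w)\,\rho(\mathrm d\theta),\qquad R_\alpha(\rho)=\|f-\hat f_\alpha(\cdot;\rho)\|^2 .
$$
With the residual $u_t^\alpha=f-\hat f_\alpha(\cdot;\rho^\alpha_t)$, training is the rescaled distributional dynamics
$$
\partial_t\rho_t^\alpha=-\frac1\alpha\nabla_\theta\cdot\Big(\rho_t^\alpha\,\nabla_\theta\big[a\langle u_t^\alpha,\sigma(\cdot;w)\rangle\big]\Big),\qquad \rho_0^\alpha=\rho_0. \tag{DD}
$$
Suppose that the initial output is zero. As $\alpha\to\infty$, the residual converges to $u_t^*=e^{-t\mathcal H}f$, where $\mathcal H$ is the integral operator on $L^2$ with kernel
$$
\mathcal H(x,x')=\int\big\langle\nabla_\theta[a\sigma(x;w)],\nabla_\theta[a\sigma(x';w)]\big\rangle\,\rho_0(\mathrm d\theta).
$$
More precisely, [MMM19, Theorem 4] gives
$$
\|u^\alpha_t-u_t^*\|\le K\,t^2/\alpha\qquad\text{for }t\le\alpha, \tag{1}
$$
and deduces that $\lim_{t\to\infty}\lim_{\alpha\to\infty}R_\alpha(\rho_t^\alpha)=0$ when $\mathcal H$ is injective.

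For a finite data set with an invertible kernel matrix, the inner limit is unnecessary. A large finite $\alpha$ already reproduces the exponential convergence of the linear model [COB19]. The population kernel has no spectral gap, but many targets never meet its small eigenvalues. If $f$ is a finite combination of eigenfunctions, then $u_t^*$ evolves in a finite-dimensional space and decays exponentially. Does a large finite $\alpha$ reproduce fast convergence at least for these targets?

We show that it does not, and that the threshold is the rate $1/t$.

**A lower bound at every scale.** Take $\sigma(x;w)=\tanh\langle w,x\rangle$ and Gaussian inputs in any dimension. Initialize all weights uniformly on $[-1,1]$, and train one or both layers. For a generic finite combination of eigenfunctions, and for *every* $\alpha>0$,
$$
\limsup_{t\to\infty}\;t\,(\log t)^{6d+16}\,R_\alpha(\rho^\alpha_t)=\infty .
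$$
The kernel dynamics reaches risk $\delta$ in time $O(\log(1/\delta))$. Along a sequence $\delta\to0$, the network needs time at least $\delta^{-1+o(1)}$.

**Approximation for long times.** For targets in the reproducing kernel Hilbert space (RKHS) of $\mathcal H$, the right side of (1) can be replaced by $1/(\alpha\sqrt{1+t})$, up to logarithms, until time $\exp(\alpha^c)$. The network therefore inherits the rate $1/t$ throughout this range.

**Exact exponents.** We give a network on the circle, with analytic positive initial density, for which the bound $K/(\alpha\sqrt{1+t})$ holds at all times and neither exponent can be improved. The target is a single eigenfunction, yet the risk is $t^{-1+o(1)}$ for almost every large $\alpha$.

The lower bound does not expand in $1/\alpha$. It combines two facts. First, a generic combination of eigenfunctions is a mixture of neurons whose mixing measure has both a density and a singular part. The singular part lies on the boundary of the support of the initialization. Second, if the risk decays slightly faster than $1/t$, the flow compresses volume by only a finite factor along the relevant trajectories. It then cannot create that singular part.

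Section 2 discusses earlier work, and Section 3 states the theorems. All proofs are in the appendices.

## 2 Related work

The mean-field description of two-layer networks comes from [MMN18, CB18, RV18, SS18], and the kernel regime from [JGH18, DZPS19]. The scale $\alpha$ was introduced in [COB19], where a bound of order $t^2/\alpha$ is also proved. Boix-Adserà and Littwin [BL23] improved it to $t/\alpha$ for models with Lipschitz differential. They showed that this is tight using a scalar quadratic model chosen according to the time horizon. These bounds grow with $t$, and do not decide the convergence rate at fixed $\alpha$. Results that transfer kernel rates to networks, such as [NS21, ZWW+26], let the width, and with it the effective scale, grow with the horizon.

Bordelon, Atanasov and Pehlevan [BAP25] use a solvable model and experiments to argue that feature learning leaves the time exponent unchanged for targets in the RKHS. Theorems 1 and 3 show that this can fail for nonlinear networks, however weak the feature learning. Their kernels have power-law spectra, whereas ours are smooth. Smoothness matters here. For Riesz kernels and ReLU networks, [CCCF26] proves local convergence at polynomial rates that become arbitrarily fast as the data become more regular.

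Wojtowytsch and E [WE20] obtained slow rates for mean-field training using targets that are hard to approximate. Our targets are represented exactly by a network, and are the easiest ones for its kernel. An advantage of lazy training in sample size, rather than in time, is studied in [PCVW22].

For gradient flows of the maximum mean discrepancy, [AKSG19] proves a rate $1/t$ under a boundedness assumption along the flow. Lin and Rigollet [LR26] treat uniform targets, and exhibit slowly decaying solutions of the *linearized* equation. In our examples the linearized solution decays exponentially, so the slow decay is entirely a nonlinear effect.

Two classical devices enter the proof of Theorem 3. They are analytic norms with shrinking radius, as in [LO97], and subharmonicity in a complexified parameter, as in [Her83].

## 3 Long-time behavior at finite scale

### 3.1 General results

Following [MMM19], we distinguish *general coefficients*, where both $a$ and $w$ are trained, from *fixed coefficients*, where only $w$ is trained. In the second case $\nabla_\theta$ means $(0,\nabla_w)$, both in (DD) and in $\mathcal H$. Theorems 1 and 2 cover both cases. We use three assumptions.

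- **A1.** The map $w\mapsto\sigma(\cdot;w)\in L^2$ is smooth, and $\sup_w\|\partial_w^\beta\sigma(\cdot;w)\|\le K_1^{|\beta|+1}(|\beta|!)^{3/2}$ for every multi-index $\beta$.

- **A2.** Under $\rho_0$, the variables $a$ and $w$ are independent. The coefficient $a$ is bounded, with $\mathbb Ea=0$ and $s^2=\mathbb Ea^2>0$. For general coefficients, $a$ also has a density. The weight $w$ is supported on $Q=[-L,L]^d$, where it has an even, strictly positive density $p\in C^1(Q)$.

- **A3.** We have $\sigma(x;w)=\varphi(\langle w,x\rangle)$, where $\varphi$ is odd and nonzero, and $|\varphi'(z)|\le K_3/(1+z^2)$ on $\mathbb R$. For some $c>0$, $\varphi$ has a bounded holomorphic extension to $\{|\operatorname{Im}z|<c(1+|\operatorname{Re}z|)\}$. The input $x\in\mathbb R^d$ is sub-Gaussian, and $\operatorname{supp}\mathbb P\cup(-\operatorname{supp}\mathbb P)$ contains a neighborhood of the origin.

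Assumption A3 holds for $\tanh$, $\operatorname{erf}$ and $\arctan$ with Gaussian inputs. It implies A1, by Cauchy's estimates and sub-Gaussian moment bounds. Assumption A2 covers uniform and truncated normal initializations.

Let $\mathcal E$ be the space of finite linear combinations of eigenfunctions of $\mathcal H$ with positive eigenvalues. Since $\mathcal H$ is compact, $\mathcal E$ is dense in $(\ker\mathcal H)^\perp$. For $f\in\mathcal E$, the kernel risk $\|u_t^*\|^2$ decays exponentially.

We call a target **slow** if
$$
\limsup_{t\to\infty}\;t\,(\log t)^{6d+16}\,R_\alpha(\rho_t^\alpha)=\infty\qquad\text{for every }\alpha>0. \tag{2}
$$
A finite signed measure $\mu$ on $\mathbb R^d$ is *odd* if $\mu(-A)=-\mu(A)$ for all Borel sets $A$. We call it **mixed** if there is a closed cube $B$ such that $|\mu|$ dominates a positive multiple of Lebesgue measure on $B$, and $\mu|_B$ is not absolutely continuous.

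**Theorem 1.** *Assume A3.*

*(A) Let $\rho_0$ have a density, and let $a$ be bounded under $\rho_0$. For fixed coefficients, a conditional density of $w$ given $a$ suffices. If $f=\int\sigma(\cdot;w)\,\mu(\mathrm dw)$ with $\mu$ odd and mixed, then $f$ is slow.*

*(B) Assume A2. There are nonzero $k_1,k_2\in(\ker\mathcal H)^\perp$ such that $f=\mathcal Hh$ is slow whenever $h\in L^2$ satisfies $\langle h,k_1\rangle\neq0$ and $\langle h,k_2\rangle\ne0$. In particular, every $f\in\mathcal E$ outside two proper subspaces of $\mathcal E$ is slow.*

**Remark 3.1.** The targets in (B) are bounded, do not depend on $\alpha$, and fall under [MMM19, Theorem 4]. Exchanging $x$ and $w$ in Lemma F.2 shows that $\mathcal Hh=0$ exactly when the measure $h\,\mathrm d\mathbb P$ is even. If $x$ is Gaussian conditioned on $x_1>0$, then $\mathcal H$ is injective. In that case, targets that are slow for the network and learned exponentially fast by the kernel are dense in $L^2$.

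**Remark 3.2.** Fix $\alpha$. By [MMM19, Theorem 1], the risk of SGD converges to $R_\alpha(\rho_t^\alpha)$ as the width diverges and the step size vanishes. On the targets in (B), SGD therefore admits no bound $Kt^{-1-\delta}$ up to errors that vanish in this limit. Also, (2) and monotonicity of the risk imply $\int_0^\infty R_\alpha(\rho^\alpha_t)^{1/2}\mathrm dt=\infty$. Finiteness of this integral is the hypothesis used for uniform-in-time propagation of chaos in [GB26], and it cannot be inferred from the kernel limit.

We turn to the positive result. The RKHS of $\mathcal H$ is the range of $\mathcal H^{1/2}$, with norm $\|f\|_{\mathcal H}=\|\mathcal H^{-1/2}f\|$. On this space the kernel risk is at most $\|f\|_{\mathcal H}^2/t$.

**Theorem 2.** *Assume A1 and A2, and let $\|f\|_{\mathcal H}<\infty$. Set $T_\alpha=\exp(\alpha^{1/(3d+7)})$. There is a constant $K$, independent of $\alpha$ and $t$, such that for $\alpha\ge K$,*
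$$
\|u_t^\alpha-u_t^*\|\le K\,\frac{\log^{3d+4}(\alpha+t)}{\alpha\sqrt{1+t}}\qquad\text{for }0\le t\le T_\alpha. \tag{3}
$$
*Moreover, $R_\alpha(\rho^\alpha_t)\le K/\min(t,T_\alpha)$ for all $t>0$.*

**Remark 3.3.** The bounds of [MMM19] and [BL23] are informative for $t\ll\sqrt\alpha$ and $t\ll\alpha$ respectively. Theorem 2 requires more smoothness, a spread-out initialization and a target in the RKHS. Its constant depends on $d$, and we have not optimized the powers of the logarithms.

### 3.2 Example: Gaussian bumps on the circle

Theorem 1 (B) uses the jump of the initial density at $\partial Q$, and its conclusion holds along a sequence of times. The next example has no jump, and its exponent is a true limit.

Let $x$ be uniform on $\mathbb R/2\pi\mathbb Z$, and take the periodized Gaussian
$$
\sigma(x;w)=\varphi(x-w),\qquad \varphi(z)=\sum_{k\in\mathbb Z}e^{-k^2/2}e^{ikz}.
$$
The coefficients are fixed, with $a=2$ with probability $1/3$ and $a=-1$ with probability $2/3$. Independently, $w$ has density $p(w)=1+\frac1{20}\cos w$ relative to the uniform probability measure on $[-\pi,\pi]$. Assumptions A1 and A2 hold.

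**Theorem 3.** *In this model there is an eigenfunction $f$ of $\mathcal H$, with eigenvalue $\lambda>0$, so that $u^*_t=e^{-\lambda t}f$, and a constant $K$ with the following properties.*

*(A) For all $\alpha\ge K$ and all $t\ge0$,*
$$\|u_t^\alpha-u_t^*\|\le \frac{K}{\alpha\sqrt{1+t}}.$$

*(B) For all $t\ge K$,*
$$
\lim_{\alpha\to\infty}\alpha\,\|u_t^\alpha-u_t^*\|\ge t^{-1/2}e^{-K\sqrt{\log t}} .
$$

*(C) For Lebesgue-almost every $\alpha\ge K$,*
$$
\lim_{t\to\infty}\frac{\log R_\alpha(\rho_t^\alpha)}{\log t}=-1 .
$$

By part (B), neither the power of $\alpha$ nor the power of $t$ in (3) can be improved. The obstruction in this example lies at a complex zero of $p$.

**Remark 3.4.** We do not know whether the risk in Theorem 1 tends to zero at fixed $\alpha$. In part (B), Theorem 2 bounds its limit by $K/T_\alpha$ for large $\alpha$. Untruncated Gaussian weights $w$ are covered by Theorem 1 (A), but not by (B). Neurons with biases are not covered, since their mixing measure is not unique.

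## A Notations

- We write $\varepsilon=1/\alpha$, $u_t=u_t^\alpha$ and $R(t)=\|u_t\|^2$. We set $\chi=1$ for general coefficients and $\chi=0$ for fixed coefficients.

- Euclidean norms are written $|\cdot|$. Norms in $L^2(\mathbb P)$ and $L^2(\rho_0)$ are written $\|\cdot\|$. Expectations are over $\theta_0\sim\rho_0$.

- Cubes are closed and parallel to the axes. For a cube $B$, the set of points within $\ell^\infty$ distance $n^{-3}$ of $B$ is denoted by $B_n$.

- For $h\in L^2$, let $g_h(w)=\langle h,\sigma(\cdot;w)\rangle$. The solution of (DD) is unique, and it is the law of the solution $\theta_t=(a_t,w_t)$ of
$$
\dot a_t=\varepsilon\chi\,g_{u_t}(w_t),\qquad \dot w_t=\varepsilon\,a_t\nabla g_{u_t}(w_t) \tag{4}
$$
(see [MMM19, Appendix F]). The vector field is smooth in $\theta$ and grows at most linearly, so $\Phi_t:\theta_0\mapsto\theta_t$ is a diffeomorphism.

- Define $S_t:L^2\to L^2(\rho_0;\mathbb R^{d+1})$ by $S_th=(\chi g_h(w_t),\,a_t\nabla g_h(w_t))$, and let $S_t^{\mathsf T}$ be its adjoint. Then $\mathcal H=S_0^{\mathsf T}S_0$, and
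$$
\dot\theta_t=\varepsilon S_tu_t,\qquad \partial_tu_t=-S_t^{\mathsf T}S_tu_t,\qquad \dot R(t)=-2\|S_tu_t\|^2. \tag{5}
$$

- The constant $K$ may change between lines. It never depends on $t$ or $n$, and it depends on $\alpha$ only in Appendix B.

## B Proof of Theorem 1 part (A)

Fix $\alpha>0$, put $\kappa=3d+8$, and let $B$ be a cube witnessing that $\mu$ is mixed. Suppose, for a contradiction, that
$$
R(t)\le Kt^{-1}(\log t)^{-2\kappa}\qquad\text{for }t\ge2. \tag{6}
$$
We will show that $\mu|_B$ is absolutely continuous.

Every $g_h$ is odd, so $\Phi_t(-\theta)=-\Phi_t(\theta)$. Also, $a\sigma(x;w)$ is even in $\theta$. Multiplying $\theta_0$ by an independent uniform sign therefore changes neither $u_t$ nor the hypotheses. We may thus assume that $\rho_0$ is symmetric.

**Step 1. The trajectories converge.** Let $I_n=[2^n,2^{n+1}]$. By Cauchy–Schwarz, (5) and (6),
$$
\int_{I_n}\|S_tu_t\|\,\mathrm dt\le\big(2^nR(2^n)/2\big)^{1/2}\le Kn^{-\kappa}. \tag{7}
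$$
Let $\ell_n=\int_{2^n}^\infty|\dot\theta_t|\,\mathrm dt$. Minkowski's inequality gives
$$
\|\ell_n\|\le Kn^{1-\kappa}. \tag{8}
$$
Hence $\theta_t$ converges almost surely to a limit $\theta_\infty=(a_\infty,w_\infty)$, and $a_t\to a_\infty$ in $L^2(\rho_0)$. The event $\{\ell_n>n^{-3}\}$ has probability at most $Kn^{8-2\kappa}$. By Borel–Cantelli, almost surely
$$
\ell_n\le n^{-3}\quad\text{for all large }n. \tag{9}
$$

**Step 2. Identification of the limit.** Define $\mu_\infty(A)=\alpha\,\mathbb E[a_\infty\mathbf 1_A(w_\infty)]$. This is an odd finite signed measure. Since $R(t)\to0$, the function
$$x\mapsto\int\varphi(\langle w,x\rangle)\,(\mu-\mu_\infty)(\mathrm dw)$$
vanishes $\mathbb P$-almost everywhere. It is continuous and odd, so by A3 it vanishes near the origin. Lemma F.2 gives $\mu_\infty=\mu$. In particular, for every measurable $\phi\ge0$,
$$
\int_B\phi\,\mathrm dw\le K\int_B\phi\,\mathrm d|\mu|\le K\,\mathbb E\big[|a_\infty|\,\phi(w_\infty)\mathbf 1_B(w_\infty)\big]. \tag{10}
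$$

**Step 3. The Hessian is integrable in time near $B$.** For $t\in I_n$, write $g=g_{u_t}$ and
$$
M_t=\sup_{B_n}\big(|\nabla g|+|\nabla^2g|\big),
$$
which is finite by A1. On the event $\{w_\infty\in B\}$ we have
$$
|a_\infty\nabla g(w_\infty)|\le|a_t\nabla g(w_t)|+(1+|a_\infty|)\,n^3\ell_nM_t. \tag{11}
$$
Indeed, if $\ell_n\le n^{-3}$, the segment from $w_t$ to $w_\infty$ lies in $B_n$, and (11) follows from $|\theta_t-\theta_\infty|\le\ell_n$. If $\ell_n>n^{-3}$, the left side is at most $|a_\infty|M_t\le|a_\infty|n^3\ell_nM_t$.

Combining (8), (10) and (11) with Cauchy–Schwarz,
$$
\int_B|\nabla g|\,\mathrm dw\le K\|S_tu_t\|+Kn^{4-\kappa}M_t .
$$
Since $\|u_t\|\le\|u_0\|$, Lemma F.1 now gives
$$
M_t\le Kn^{3d+3}\big(\|S_tu_t\|+8^{-n}\big)+Kn^{3d+7-\kappa}M_t .
$$
The last coefficient equals $K/n$, so that term can be absorbed for large $n$. By (7),
$$
\int_{I_n}M_t\,\mathrm dt\le Kn^{3d+3}\big(n^{-\kappa}+4^{-n}\big), \tag{12}
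$$
and the right side is summable in $n$.

**Step 4. No singular part can form.** The divergence of the vector field (4) is $\varepsilon a\,\Delta g_{u_t}(w)$. By Liouville's formula,
$$
\log\det\nabla\Phi_t(\theta_0)=\varepsilon\int_0^ta_r\,\Delta g_{u_r}(w_r)\,\mathrm dr .
$$
For almost every trajectory with $w_\infty\in B$, the coefficient $a_t$ is bounded, and (9) gives $w_t\in B_n$ for $t\in I_n$ and all large $n$. By (12), such a trajectory satisfies $\inf_t\det\nabla\Phi_t(\theta_0)>0$.

Consider general coefficients, and denote the density of $\rho_0$ by the same symbol. Up to a $\rho_0$-null set, the event $\{w_\infty\in B\}$ is the union over $m\ge1$ of the sets
$$
A_m=\big\{\theta_0:\ w_\infty\in B,\ \ \rho_0(\theta_0)\le m,\ \ \inf_t\det\nabla\Phi_t(\theta_0)\ge1/m\big\}.
$$
By change of variables, the image of $\rho_0|_{A_m}$ under $\Phi_t$ has density at most $m^2$. This bound passes to the weak limit, which is the image of $\rho_0|_{A_m}$ under $\theta_0\mapsto\theta_\infty$. Thus, for every Lebesgue-null set $Z\subset B$, the event $\{w_\infty\in Z\}$ has probability zero. For fixed coefficients, apply the same argument to the diffeomorphism $w_0\mapsto w_t$ for each value of $a$.

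In both cases $\mu(Z)=\mu_\infty(Z)=0$. So $\mu|_B$ is absolutely continuous, contrary to the choice of $B$. ∎

## C Proof of Theorem 1 part (B)

By A2 and integration by parts,
$$
(\mathcal Hh)(x)=\int_Q\Big[\chi g_h(w)\sigma(x;w)+s^2\big\langle\nabla g_h(w),\nabla_w\sigma(x;w)\big\rangle\Big]p(w)\,\mathrm dw=\int\sigma(x;w)\,\mu_h(\mathrm dw),
$$
where
$$
\mu_h=\varrho_h\mathbf 1_Q\,\mathrm dw+s^2p\,\partial_{\mathbf n}g_h\,\mathrm dS,\qquad \varrho_h=\chi p\,g_h-s^2\nabla\cdot(p\nabla g_h).
$$
Here $\mathbf n$ is the outer normal and $\mathrm dS$ is surface measure on $\partial Q$, or counting measure if $d=1$. The measure $\mu_h$ is odd, because $g_h$ is odd and $p$ is even.

Let $w_\circ=(L,0,\dots,0)$. Then $\partial_{\mathbf n}g_h(w_\circ)=\langle h,k_1\rangle$ and $\varrho_h(w_\circ)=p(w_\circ)\langle h,k_2\rangle$, where
$$
\begin{aligned}
k_1(x)&=x_1\varphi'(Lx_1),\\
k_2(x)&=\chi\varphi(Lx_1)-s^2|x|^2\varphi''(Lx_1)-s^2\langle\nabla\log p(w_\circ),x\rangle\,\varphi'(Lx_1).
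\end{aligned}
$$
Suppose both inner products are nonzero. Take a small cube $B\subset Q$ with one face centered at $w_\circ$. By continuity, $|\varrho_h|$ is bounded below on $B$, and the surface part of $\mu_h|_B$ is nonzero. Hence $\mu_h$ is mixed, and $\mathcal Hh$ is slow by part (A).

We next check that $k_1$ and $k_2$ are nonzero in $L^2$. Both are continuous and odd, so if either vanished $\mathbb P$-almost everywhere, it would vanish near the origin. For $k_1$ this forces $\varphi'\equiv0$, which is impossible. For $k_2$, restricting to the first axis gives
$$
\chi\varphi(z)-b_2z^2\varphi''(z)-b_1z\varphi'(z)=0
$$
near $0$, with $b_2=s^2/L^2>0$ and $b_1\in\mathbb R$. The Taylor coefficients of $\varphi$ then satisfy $(\chi-b_2j(j-1)-b_1j)\varphi_j=0$. So $\varphi$ is a bounded odd polynomial, hence zero. This is again impossible.

If $\mathcal Hh=0$, then $S_0h=0$, so $\nabla g_h=0$ on $Q$. Since $g_h(0)=0$, also $g_h=0$ on $Q$. Thus $k_1,k_2\in(\ker\mathcal H)^\perp$. As $\mathcal E$ is dense in that space, each $\mathcal E\cap k_j^\perp$ is a proper subspace of $\mathcal E$. Finally, $\mathcal H$ is a bijection of $\mathcal E$. The two exceptional subspaces can therefore be taken to be $\mathcal H(\mathcal E\cap k_j^\perp)$ for $j=1,2$. ∎

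## D Proof of Theorem 2

**Step 1. Setup.** Fix $T\le T_\alpha$, and let
$$
n=\lceil\log_2(\alpha(2+T))\rceil,\qquad\Gamma=n^{3d+3},\qquad\gamma=\varepsilon\Gamma\sqrt n .
$$
Since $n\le K\alpha^{1/(3d+7)}$, we have
$$
n^3\gamma\to0\quad\text{as }\alpha\to\infty,\text{ uniformly in }T\le T_\alpha. \tag{13}
$$
Define
$$
\xi_t=\alpha(\theta_t-\theta_0),\qquad\xi_t^*=\int_0^tS_0u_r^*\,\mathrm dr,\qquad\zeta_t=\xi_t-\xi_t^*,\qquad v_t=u_t-u_t^* .
$$
Then $u_t^*=f-S_0^{\mathsf T}\xi_t^*$, and the spectral theorem gives
$$
\|\xi_t^*\|\le\|f\|_{\mathcal H},\qquad\int_0^\infty(1+t)\|S_0u_t^*\|^2\,\mathrm dt=\tfrac12\|f\|^2+\tfrac14\|f\|_{\mathcal H}^2. \tag{14}
$$
Let $\tau\le T$ be the largest time such that, on $[0,\tau]$,
$$
\sup_{\theta_0\in\operatorname{supp}\rho_0}|\theta_t-\theta_0|\le n^{-3}\qquad\text{and}\qquad\|\zeta_t\|\le1. \tag{15}
$$

Write $[h]=\sup_{Q_n}(|\nabla g_h|+|\nabla^2g_h|)$. By A2, $\int_Q|\nabla g_h|\le K\|S_0h\|$. Lemma F.1 therefore gives
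$$
[h]\le K\Gamma\big(\|S_0h\|+8^{-n}\|h\|\big). \tag{16}
$$
For $t\le\tau$, the Hessian of $\theta\mapsto ag_h(w)$ is at most $K[h]$ on the segment from $\theta_0$ to $\theta_t$, and $\|\xi_t\|\le K$. Put $N_t=\hat f_\alpha(\cdot;\rho_t^\alpha)-S_0^{\mathsf T}\xi_t$. Since the initial output vanishes, Taylor's formula yields
$$
\|(S_t-S_0)h\|\le K\varepsilon[h],\qquad|\langle h,N_t\rangle|\le K\varepsilon[h]. \tag{17}
$$

For a scalar function $\phi$ of time, set $\mathcal N(\phi)=\big(\int_0^\tau(1+t)\phi(t)^2\,\mathrm dt\big)^{1/2}$. Then $\int_0^\tau|\phi|\le\sqrt n\,\mathcal N(\phi)$ and $\mathcal N(8^{-n})\le\varepsilon$. Let
$$
X=\mathcal N(\|S_0v_t\|)+\varepsilon,\qquad Z=\sup_{t\le\tau}\|\zeta_t\| .
$$
Note that $\|u_t\|,\|u_t^*\|\le\|f\|$, and that $\varepsilon\Gamma\le1$ for large $\alpha$. From (14), (16) and (17),
$$
\mathcal N([v_t])\le K\Gamma X,\qquad\mathcal N([u_t])\le K\Gamma(1+X),\qquad\mathcal N(\|S_tu_t\|)\le K(1+X). \tag{18}
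$$

**Step 2. An estimate in parameter space.** We have $\dot\zeta_t=S_0v_t+(S_t-S_0)u_t$ and $S_0^{\mathsf T}\zeta_t=-v_t-N_t$. By (17),
$$
\frac12\frac{\mathrm d}{\mathrm dt}\|\zeta_t\|^2\le-\|v_t\|^2+K\varepsilon[v_t]+K\varepsilon[u_t]\,\|\zeta_t\| .
$$
By (18), the last two terms integrate to at most $K\gamma(X+(1+X)Z)$. Young's inequality then gives
$$
Z^2+\int_0^\tau\|v_t\|^2\,\mathrm dt\le K\gamma X+K\gamma^2(1+X)^2. \tag{19}
$$

**Step 3. An estimate in function space.** By (5),
$$
\frac12\frac{\mathrm d}{\mathrm dt}\|v_t\|^2=-\|S_0v_t\|^2-\big\langle S_0v_t,(S_t-S_0)u_t\big\rangle-\big\langle(S_t-S_0)v_t,S_tu_t\big\rangle .
$$
Multiply by $1+t$ and integrate. Using (17) and (18),
$$
\sup_{t\le\tau}(1+t)\|v_t\|^2+X^2\le K\int_0^\tau\|v_t\|^2\,\mathrm dt+K\gamma X(1+X)+K\gamma^2 .
$$
Combine this with (19), and use $K\gamma X\le X^2/4+K^2\gamma^2$. For small $\gamma$, all multiples of $X^2$ on the right can be absorbed. We obtain
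$$
Z^2+X^2+\sup_{t\le\tau}(1+t)\|v_t\|^2\le K\gamma^2. \tag{20}
$$

**Step 4. Removing the stopping time.** The oscillation of $g_h$ on $Q_n$ is at most $K[h]$, so $\chi\sup_{Q_n}|g_h|\le\|S_0h\|+K[h]$. By (4), (14), (18) and (20), every trajectory satisfies
$$
|\theta_t-\theta_0|\le K\varepsilon\int_0^\tau\big(\|S_0u_r\|+[u_r]\big)\,\mathrm dr\le K\gamma\qquad\text{for }t\le\tau.
$$
By (13) and (20), both inequalities in (15) are strict on $[0,\tau]$ once $\alpha$ is large. By continuity, $\tau=T$.

Evaluating (20) at $t=T$ proves (3). Since $\gamma\le1$, it also gives $R(T)\le2\|u_T^*\|^2+2\|v_T\|^2\le K/T$. After time $T_\alpha$, use that $R$ is non-increasing. ∎

## E Proof of Theorem 3

Integrals and convolutions on the circle use normalized Lebesgue measure. Let $\Lambda$ be the Fourier multiplier with symbol $\lambda_k=k^2e^{-k^2}$. Note that $\mathbb Ea^2=\mathbb Ea^3=2$.

### E.1 The target and the equations

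Here $g_h=\varphi*h$ is entire for every $h\in L^2$, and $\mathcal Hh=-\varphi*(2pg_h')'$. The operator $\mathcal H$ is compact and commutes with reflection, and its kernel consists of the constants. Its even eigenfunctions with positive eigenvalues therefore span a dense subspace of the even functions of mean zero.

The point $z_\circ=\pi+i\operatorname{arccosh}20$ is a simple zero of $p$, with $0<\operatorname{Im}z_\circ<4$. The functional $h\mapsto g_h'(z_\circ)$ is bounded on $L^2$, and is nonzero at $h=\cos$. We can thus choose a real even eigenfunction $f$, with eigenvalue $\lambda>0$, such that the odd entire function $\psi=g_f'/\lambda$ satisfies
$$
\psi(z_\circ)\ne0. \tag{21}
$$
Then $f=-\varphi*(2p\psi)'$ and $\Lambda(2p\psi)=\lambda\psi$.

Write $p+r_t^a$ for the conditional density of $w_t$ modulo $2\pi$ given $a$. Set $V_t=g_{u_t}'$ and $m_t=2p+\mathbb E[a^2r_t^a]$. By (DD), $\partial_tu=\varphi*(mV)'$. Consequently $u_t=-\varphi*q_t'$, where
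$$
\partial_tq=-mV,\qquad\partial_tr^a=-\varepsilon a\big((p+r^a)V\big)',\qquad V=\Lambda q, \tag{22}
$$
with $q_0=2p\psi$ and $r_0^a=0$. In terms of Fourier coefficients,
$$\|u_t\|^2=\sum_k\lambda_k|\hat q_t(k)|^2.$$
At $\varepsilon=0$, the system (22) is the kernel dynamics, with solution $q_t^*=2e^{-\lambda t}p\psi$ and $V_t^*=\lambda e^{-\lambda t}\psi$.

### E.2 Complex values of the scale

Let $\|\phi\|_\tau=\sum_ke^{\tau|k|}|\hat\phi(k)|$. For $\tau\ge0$ this norm is submultiplicative. Put $A=\|q_0'\|_{\tau=1}$ and $\varepsilon_0=1/(60A)$.

**Lemma E.1.** *For complex $|\varepsilon|<\varepsilon_0$, the system (22) has a global solution that is holomorphic in $\varepsilon$ and satisfies*
$$
\|q_t'\|_{1/2}\le A,\qquad\mathbb E\big[a^2\|r_t^a\|_{1/2}\big]\le12A|\varepsilon|,\qquad\int_0^\infty\|V_t'\|_{1/2}\,\mathrm dt\le2A .
$$
*For real $\varepsilon>0$, it is the solution given by (DD).*

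*Proof.* First project the equations and initial data onto the modes $|k|\le N$. This gives a polynomial ordinary differential equation, and the projection does not increase any of our norms. Let $\varepsilon\ne0$, and define a shrinking radius by
$$\tau(0)=1,\qquad\dot\tau=-14|\varepsilon|\,\|V\|_\tau.$$
Put $r=\mathbb E[a^2\|r^a\|_\tau]$ and $r_1=\mathbb E[a^2\|(r^a)'\|_\tau]$. We work as long as $\tau\ge1/2$ and $r\le1/4$.

We have $\|p-1\|_\tau=\|p'\|_\tau\le e/20$. Also $\|V\|_\tau\le\|V'\|_\tau$, since $\hat V(0)=0$. Writing $\partial_tq=-2\Lambda q-(m-2)V$, we get for almost every $t$
$$
\frac{\mathrm d}{\mathrm dt}\|q'\|_\tau\le-2\|V'\|_\tau+\|m-2\|_\tau\|V'\|_\tau+\|m'\|_\tau\|V\|_\tau\le-\|V'\|_\tau+r_1\|V\|_\tau .
$$
Since $|a|\le2$, the equation for $r^a$ gives
$$
\dot r\le\big(\dot\tau+2|\varepsilon|\|V\|_\tau\big)r_1+2|\varepsilon|\big(r+2\|p\|_\tau+2\|p'\|_\tau\big)\|V'\|_\tau\le-12|\varepsilon|\,r_1\|V\|_\tau+6|\varepsilon|\,\|V'\|_\tau .
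$$
The terms containing $r_1$ cancel in the combination
$$
\frac{\mathrm d}{\mathrm dt}\big(r+12|\varepsilon|\,\|q'\|_\tau\big)\le-6|\varepsilon|\,\|V'\|_\tau .
$$
Hence $\|q'\|_\tau\le A$, $r\le12A|\varepsilon|<1/5$ and $\int\|V'\|_\tau\,\mathrm dt\le2A$. The last bound gives $\tau\ge1-28A|\varepsilon|>1/2$. The restrictions on $\tau$ and $r$ are therefore never reached. The zero mode of $q$ does not enter the right sides, so the truncated solutions are global. They are holomorphic in $\varepsilon$, and the bounds extend to $\varepsilon=0$ by continuity.

The bounds are uniform in $N$, and they control the time derivative of each Fourier coefficient. By the theorems of Montel and Arzelà–Ascoli, all coefficients converge along a subsequence, locally uniformly in $(t,\varepsilon)$. Their uniform exponential decay allows us to pass to the limit in (22). For real $\varepsilon$, the limit $p+r^a$ solves a continuity equation with smooth real velocity $\varepsilon aV$. It is thus a probability density, and uniqueness for (DD) identifies it. ∎

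We keep the definition $u_t(\varepsilon)=-\varphi*q_t'$ for complex $\varepsilon$. Since $\|u_t\|^2\le\|V_t'\|_{1/2}\|q_t'\|_{1/2}$, the lemma gives
$$
\int_0^\infty\|u_t(\varepsilon)\|^2\,\mathrm dt\le2A^2. \tag{23}
$$
So $\varepsilon\mapsto u(\varepsilon)$ is a bounded holomorphic map into the complex Hilbert space $L^2(\mathbb R_+;L^2)$.

### E.3 Proof of part (A)

By (23) and the Schwarz lemma, $\int_0^\infty\|u_t-u_t^*\|^2\,\mathrm dt\le K|\varepsilon|^2$. Now let $\varepsilon$ be real, and put $W=V-V^*$. Lemma E.1 gives $m\ge1$ and $|m-2p|\le K|\varepsilon|$. From (22),
$$
\frac{\mathrm d}{\mathrm dt}\|u_t-u_t^*\|^2=-2\int mW^2-2\int(m-2p)V^*W\le K\varepsilon^2e^{-2\lambda t}.
$$
The derivative of $(1+t)\|u_t-u^*_t\|^2$ is thus at most $\|u_t-u_t^*\|^2+K\varepsilon^2(1+t)e^{-2\lambda t}$. This integrates to at most $K\varepsilon^2$. ∎

### E.4 Proof of part (B)

Let $y_t=\partial_\varepsilon q_t|_{\varepsilon=0}$. Then $\alpha(u_t^\alpha-u_t^*)$ converges to $u_t^{(1)}=-\varphi*y_t'$. By Lemma E.1 and Cauchy's estimate, $|\hat y_t(k)|\le K$ for $k\neq0$.

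Differentiating (22) at $\varepsilon=0$ gives $\partial_\varepsilon m_t=-2(1-e^{-\lambda t})(p\psi)'$, and then
$$
y_t=(1-e^{-\lambda t})^2\,\psi\,(p\psi)'-2p\int_0^t\Lambda y_r\,\mathrm dr. \tag{24}
$$
This linear equation has an odd source and preserves parity. Hence $y_t$ is odd, and $\hat y_t(0)=0$. The $k$-th Fourier coefficient of the integral is at most $Kt\lambda_k$ in modulus, so all terms in (24) are entire. At $z_\circ$ the last term vanishes, which leaves
$$
y_t(z_\circ)=(1-e^{-\lambda t})^2\,p'(z_\circ)\,\psi(z_\circ)^2 .
$$
By (21), this is bounded away from zero for $t\ge1$.

Set $N=\lceil\sqrt{\log t}\,\rceil+3$. Since $\psi(p\psi)'$ is a fixed entire function, (24) gives
$$
\sum_{|k|>N}e^{4|k|}|\hat y_t(k)|\le o(1)+Kt\sum_{k\ge N}k^2e^{-(k-2)^2}=o(1)\qquad\text{as }t\to\infty .
$$
Because $\operatorname{Im}z_\circ<4$, the remaining modes must satisfy $\sum_{1\le|k|\le N}e^{4|k|}|\hat y_t(k)|\ge1/K$ for large $t$. The sequence $\lambda_k$ decreases for $k\ge1$. By Cauchy–Schwarz,
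$$
\|u_t^{(1)}\|^2\ge\lambda_N\sum_{1\le|k|\le N}|\hat y_t(k)|^2\ge\frac{\lambda_Ne^{-8N}}{KN}\ge t^{-1}e^{-K\sqrt{\log t}}. \tag{25}
$$
∎

### E.5 Proof of part (C)

Let $F_T(\varepsilon)=\int_T^{2T}\|u_t(\varepsilon)\|^2\,\mathrm dt$. This is the squared norm of a holomorphic Hilbert-valued function, so $\log F_T$ is subharmonic. By Cauchy's estimate for the derivative at zero and (25),
$$
\max_{|\varepsilon|=\varepsilon_0/2}F_T(\varepsilon)\ge\frac{\varepsilon_0^2}4\int_T^{2T}\|u_t^{(1)}\|^2\,\mathrm dt\ge e^{-K\sqrt{\log T}}
$$
for large $T$. By (23), the function $U_T=\log(2A^2/F_T)$ is nonnegative and superharmonic on $|\varepsilon|<\varepsilon_0$. Lemma F.3 gives
$$
\int_0^{\varepsilon_0/2}U_T(\varepsilon)\,\mathrm d\varepsilon\le K\sqrt{\log T}.
$$

Take $T_j=\exp(j^4)$ for large $j$. Then $\sum_jU_{T_j}/\log T_j$ has integral at most $K\sum_jj^{-2}<\infty$. Therefore $F_{T_j}(\varepsilon)=T_j^{-o(1)}$ for almost every $\varepsilon\in(0,\varepsilon_0/2)$.

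For real $\varepsilon$ the risk is non-increasing, so $R(T_j)\ge F_{T_j}/T_j=T_j^{-1-o(1)}$. Since $\log T_{j+1}/\log T_j\to1$, monotonicity extends this to $R(t)\ge t^{-1-o(1)}$ for all large $t$. Part (A) gives the matching upper bound. ∎

## F Technical lemmas

**Lemma F.1.** *Assume A1, and let $B$ be a cube. There is $K$ such that for all integers $n\ge K$ and all $h\in L^2$,*
$$
\sup_{B_n}\big(|\nabla g_h|+|\nabla^2g_h|\big)\le Kn^{3d+3}\Big(\int_B|\nabla g_h|\,\mathrm dw+8^{-n}\|h\|\Big).
$$

*Proof.* We use two classical facts about a univariate polynomial $P$ of degree at most $n$ with $|P|\le1$ on $[-1,1]$; see [BE95, Chapter 5]. Markov's inequality gives $|P'|\le n^2$ on $[-1,1]$. Chebyshev's inequality gives $|P(z)|\le\cosh(n\operatorname{arccosh}|z|)$ for real $|z|\ge1$. In particular, $|P(z)|\le\cosh2$ for real $|z|\le1+2n^{-2}$.

Normalize $\|h\|=1$. Let $\phi$ be a component of $\nabla g_h$, and put $M=\sup_B|\phi|$. Each point of $B_n$ belongs to $C_n$ for some cube $C\subset B$ of side $1/n$. Let $P$ be the Taylor polynomial of $\phi$ of degree $n$ at the center of $C$. By A1, for large $n$,
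$$
\sup_{C_n}\big(|\phi-P|+|\nabla(\phi-P)|\big)\le K^n\,\frac{((n+2)!)^{3/2}}{n!\;n^n}\le8^{-n}.
$$
The cube $C_n$ is the dilation of $C$ about its center by the factor $1+2n^{-2}$. Apply Chebyshev's inequality in each coordinate, and then Markov's inequality on $C_n$. This yields
$$
\sup_{B_n}|\phi|\le K(M+8^{-n}),\qquad\sup_{B_n}|\nabla\phi|\le Kn^3(M+8^{-n}).
$$
If $M\le8^{-n}$, the claim follows. Otherwise the gradient bound shows that $|\phi|\ge M/2$ on a subcube of $B$ of side $n^{-3}/K$. Then $M\le Kn^{3d}\int_B|\phi|$, and the claim follows again. ∎

**Lemma F.2.** *Let $\varphi$ be as in A3, and let $\mu$ be an odd finite signed measure on $\mathbb R^d$. If $\int\varphi(\langle w,x\rangle)\,\mu(\mathrm dw)=0$ for all $x$ near the origin, then $\mu=0$.*

*Proof.* Fix a unit vector $x$, and let $\nu$ be the image of $\mu$ under $w\mapsto\langle w,x\rangle$. The measure $\nu$ is odd. The function $r\mapsto\int_0^\infty\varphi(rz)\,\nu(\mathrm dz)$ is holomorphic in the sector $|\operatorname{Im}r|<c\operatorname{Re}r$, and it vanishes for small $r>0$. So it vanishes for all $r>0$. Applying $r\partial_r$ gives
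$$
\int_0^\infty k(\log r+\log z)\,\nu(\mathrm dz)=0,\qquad\text{where }k(y)=e^y\varphi'(e^y).
$$
We have $k\not\equiv0$ and $|k(y)|\le Ke^{-|y|}$. The Fourier transform of $k$ is therefore analytic near the real line, with isolated zeros. Take Fourier transforms in $\log r$. The image of $\nu|_{(0,\infty)}$ under $\log$ has a continuous Fourier transform that vanishes almost everywhere, so this image is zero. By oddness, $\nu=0$. Since $x$ was arbitrary, the Fourier transform of $\mu$ vanishes. ∎

**Lemma F.3.** *There is a universal constant $K$ such that every nonnegative superharmonic function $U$ on the unit disc satisfies*
$$\int_0^{1/2}U(x)\,\mathrm dx\le K\inf_{|z|\le1/2}U(z).$$

*Proof.* By the Riesz decomposition [Ran95, Section 4.5], $U=U_0+\int G(\cdot,\zeta)\,\nu(\mathrm d\zeta)$. Here $U_0\ge0$ is harmonic, $\nu$ is a positive measure, and $G(z,\zeta)=\log\big|\frac{1-\bar\zeta z}{z-\zeta}\big|$. Harnack's inequality proves the claim for $U_0$. For $|z|\le1/2$ and $|\zeta|<1$, the formula for $G$ gives
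$$
\int_0^{1/2}G(x,\zeta)\,\mathrm dx\le K(1-|\zeta|)\qquad\text{and}\qquad1-|\zeta|\le K\,G(z,\zeta).
$$
Integrating against $\nu$ completes the proof. ∎
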